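# Asymptotically Smallest Binary Programs for the Target Visitation Problem in Its Natural Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The objective of the Target Visitation Problem (TVP) is linear in two families of binary variables, which encode a Hamiltonian path and a linear order. The established formulations in these variables have $\Theta(n^3)$ constraints for $n$ sites. We ask how many are needed. Without additional variables, and not counting the binary restrictions, the answer is $(\frac12+o(1))n^2$. We give a formulation with $\binom n2+3n$ inequalities and prove a matching lower bound for arbitrary real coefficients. The same asymptotic value is obtained for the Linear Ordering Problem, where it is also the relaxation complexity. Finally, we show that one equation and $n(n-1)$ inequalities, all of them facet-defining for $n\ge4$, suffice to formulate the TVP.

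**Keywords and phrases** Target visitation problem, Linear ordering problem, Integer programming, Polyhedral combinatorics, Relaxation complexity, Anti-concentration

## 1 Introduction

An instance of the Target Visitation Problem (TVP) consists of $n$ sites, a cost for traveling directly from $i$ to $j$, and a reward for serving $i$ at some time before $j$. One seeks a visiting sequence whose total reward minus total cost is largest. Without rewards, this is the path version of the Asymmetric Traveling Salesman Problem (ATSP). Without costs, it is the Linear Ordering Problem (LOP). The objective is linear in the path variables of the former and the ordering variables of the latter, which we call the *natural* variables.

The problem was proposed by Grundel and Jeffcoat [8] for routing drones, and its polyhedral study was begun by Hildenbrandt [9, 10]. Mallach [14] asks two things of a formulation. Its solutions should correspond bijectively to the visiting sequences, and each constraint should belong to a minimal description of their convex hull. His model TVP-XY meets both demands in the natural variables with about $n^3$ constraints. He also observes that it remains correct when the degree inequalities are dropped [14, Proposition 1].

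This raises the question of how many constraints the natural variables really require. In the path variables alone, the ATSP needs exponentially many [13]. The ordering variables remove this obstacle, but they must be made transitive and be tied to the path.

In this work, we determine the answer asymptotically. We present a binary formulation in the natural variables with $\binom n2+3n$ inequalities. Our main result is that every such formulation has at least $(\frac12-o(1))n^2$ inequalities, whatever its coefficients. The LOP alone has the same asymptotic value. To first order, the path therefore costs no extra constraints, and its variables do not help to enforce transitivity either. We also show that both demands of [14] can be met with $n(n-1)+1$ constraints when $n\ge4$, which is within a factor $2+o(1)$ of the minimum.

Section 2 fixes the notation and discusses earlier work. The formulations are given in Section 3, and the facet result in Section 4. Section 5 proves the lower bound, and Section 6 concludes.

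## 2 Preliminaries and Related Work

The *incidence vector* $(x,y)$ of a permutation $\pi$ of $[n]=\{1,\dots,n\}$ has $x_{ij}=1$ if and only if $j$ directly follows $i$, and $y_{ij}=1$ if and only if $i$ precedes $j$. The variables $y_{ij}$ exist for $i<j$, and $y_{ji}$ abbreviates $1-y_{ij}$. Let $X^n_{\rm TVP}$ be the set of incidence vectors, $P^n_{\rm TVP}$ its convex hull, and $X^n_{\rm LOP}$ the set of their $y$-parts. For $n\ge4$, every equation valid for $P^n_{\rm TVP}$ is a multiple of the following one [9, 10]:

$$\sum_{i\ne j}x_{ij}=n-1. \tag{1}$$

It is convenient to close a permutation to a directed tour through a depot $0$. For distinct sites, put

$$t_{ikj}:=y_{ik}+y_{kj}-y_{ij}.$$

At an incidence vector, $t_{ikj}$ is $1$ if the walk from $i$ to $j$ along the tour meets $k$, and $0$ otherwise. Likewise, $y_{ji}$ indicates whether this walk meets the depot. The bulk of TVP-XY consists of the $n(n-1)(n-2)$ extended three-di-cycle inequalities $x_{ik}\le t_{ikj}$.

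Every affine function of the natural variables has a unique representation

$$s(x,y)=\delta+\sum_{u\ne v}(\alpha_{uv}x_{uv}+\beta_{uv}y_{uv})\qquad\text{with }\beta_{uv}=-\beta_{vu}. \tag{2}$$

A *string* is a sequence $A=(a_1,\dots,a_r)$ of distinct sites. Given (2), we put

$$\ell(A):=\sum_{h<r}\alpha_{a_ha_{h+1}}+\sum_{h<h'}\beta_{a_ha_{h'}}.$$

We view permutations as strings. The value of $s$ at the incidence vector of $\pi$ is then $s(\pi)=\delta+\ell(\pi)$.

A *formulation* of $X\subseteq\{0,1\}^d$ is a linear system in $d$ variables whose binary solutions are exactly the points of $X$. The least number of inequalities in a formulation is Jeroslow's *index* $\operatorname{ind}(X)$ [12]. If all other integer points have to be excluded too, one obtains the *relaxation complexity* $\operatorname{rc}(X)\ge\operatorname{ind}(X)$ of Kaibel and Weltge [13].

A rational polyhedron whose integer points form a finite nonempty set $X$ is bounded, so it has more than $\dim X$ facets when $\dim X\ge1$. This argument says nothing about the index. It also fails for irrational coefficients: Averkov, Keil, and Weltge [2] show that the vertex set of the standard $d$-simplex has relaxation complexity $O(\log d)$. The exponential bounds in [13] come from sets of infeasible points of which no two are cut off by the same valid inequality. We instead analyze which random infeasible points one inequality can cut off. We know of no earlier quadratic lower bound on the index of the LOP or the TVP.

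On the side of upper bounds, aggregating transitivity constraints is not a new idea. It is classical that a tournament is transitive if and only if its scores are distinct. Anjos and Yen [1] aggregate three-cycle equations in a semidefinite model, and Dupin [6] studies ATSP-type reformulations of the LOP. Our facet-defining inequalities strengthen the lifting by Desrochers and Laporte [5] of the constraints of Miller, Tucker, and Zemlin [15].

## 3 Three Small Integer Programming Formulations

We begin with the LOP. Here, one inequality per unordered pair suffices if the sites are inserted in the order of their indices:

$$y_{mi}+\sum_{k<m,\ k\ne i}t_{ikm}\ge0\qquad\text{for all } i<m, \tag{3}$$

$$\sum_{k<m}y_{km}\ge0\qquad\text{for all } m\ge2. \tag{4}$$

► **Proposition 1.** *The integer solutions of (3) and (4) are exactly the points of $X^n_{\rm LOP}$. Hence $\operatorname{rc}(X^n_{\rm LOP})\le\binom n2+n-1$.*

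**Proof.** Validity is clear. Let $y$ be an integer solution. Assume inductively that it encodes an order on $[m-1]$, with positions $\sigma(i)$. Put $r=\sum_{k<m}y_{km}\ge0$. The left-hand side of (3) equals $r+m-\sigma(i)-my_{im}$, so

$$y_{im}\le\lfloor(r+m-\sigma(i))/m\rfloor .$$

Summing over $i<m$ and using $\sum_{a=0}^{m-1}\lfloor(r+a)/m\rfloor=r$ gives $r\le r-\lfloor r/m\rfloor$. Hence $r<m$, and all the summed bounds are tight. Thus $y_{im}=1$ if $\sigma(i)\le r$, and $y_{im}=0$ otherwise. This inserts $m$ behind the first $r$ sites. ◀

For the TVP, we let each pair inequality also link the two families of variables. For $i<m$, define

$$D_{im}:=y_{mi}+n\sum_{k<m,\ k\ne i}t_{ikm}+\sum_{k>m}t_{ikm},\qquad M_m:=1+n(m-2)+(n-m).$$

The formulation TVP-S consists of the following constraints on binary $(x,y)$:

$$2D_{im}+x_{im}-(2M_m-1)x_{mi}\ge1\qquad\text{for all } i<m, \tag{5}$$

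$$\sum_{k\ne i}x_{ki}\le1,\qquad \sum_{k\ne i}x_{ki}\le\sum_{k\ne i}y_{ki}\qquad\text{for all } i, \tag{6}$$

$$(n-1)\sum_{k\ne i}x_{ik}\ge\sum_{k\ne i}y_{ik}\qquad\text{for all } i. \tag{7}$$

► **Theorem 2.** *For $n\ge2$, TVP-S is a formulation of $X^n_{\rm TVP}$ with $\binom n2+3n$ inequalities.*

**Proof.** At an incidence vector, $D_{im}$ is an integer in $[0,M_m]$. It is $0$ exactly if $m$ directly follows $i$, and $M_m$ exactly if $i$ directly follows $m$. Thus (5) is valid, and so are (6) and (7).

Let $(x,y)$ be a binary solution. Suppose that $y$ encodes an order on $[m-1]$ but not on $[m]$. Let $i$ be the last site of this order with $y_{im}=1$. It exists, and some $k$ preceding it has $y_{km}=0$. For this $k$ we have $t_{ikm}=-1$, and $t_{ikm}\le0$ for every other $k<m$. So $D_{im}\le-n+(n-m)<0$, contradicting (5). Hence $y$ encodes a permutation. Let $x^*$ be its path vector.

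For $i<m$, inequality (5) shows that $x^*_{im}=1$ implies $x_{im}=1$, and that $x_{mi}=1$ implies $x^*_{mi}=1$. Therefore

$$(v-u)(x_{uv}-x^*_{uv})\ge0\qquad\text{for all }u\ne v. \tag{8}$$

By (6), every in-degree of $x$ is at most that of $x^*$. By (7), every out-degree is at least that of $x^*$. Counting arcs shows that all degrees agree. Since $\sum_{u\ne v}(v-u)x_{uv}$ depends only on the degrees, the terms in (8) sum to zero. Thus $x=x^*$. ◀

Our third formulation, TVP-F, is designed for the two demands of [14]. Let $d_{ij}:=y_{ji}+\sum_{k\ne i,j}t_{ikj}$. At an incidence vector, this counts the inner nodes of the walk from $i$ to $j$, including the depot. TVP-F consists of (1) and

$$d_{ij}+x_{ij}-(n-2)x_{ji}\ge1\qquad\text{for all } i\ne j. \tag{9}$$

With $\operatorname{pos}_i:=1+\sum_{k\ne i}y_{ki}$, we have $d_{ij}=\operatorname{pos}_j-\operatorname{pos}_i-1+(n+1)y_{ji}$. So (9) can be written as

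$$\operatorname{pos}_i-\operatorname{pos}_j+nx_{ij}+(n-2)x_{ji}+(n+1)(y_{ij}-x_{ij})\le n-1.$$

Without its last term on the left, this is the inequality of [5].

► **Theorem 3.** *For $n\ge2$, TVP-F is a formulation of $X^n_{\rm TVP}$.*

**Proof.** At an incidence vector, $d_{ij}=0$ if $x_{ij}=1$, and $d_{ij}=n-1$ if $x_{ji}=1$. Otherwise $d_{ij}\ge1$. So (9) is valid.

Now let $(x,y)$ be a binary solution. If $y_{ij}=1$, then (9) gives $\operatorname{pos}_j-\operatorname{pos}_i\ge2-x_{ij}\ge1$. Hence $y$ is acyclic and encodes a permutation with positions $\operatorname{pos}_i$. The same estimate forces $x_{ij}=1$ on its $n-1$ consecutive pairs. By (1), all other path variables vanish. ◀

For $n=45$, the largest size considered in [14], there are 85,140 extended three-di-cycle inequalities. TVP-F has 1,980 inequalities and TVP-S has 1,125.

## 4 A Polyhedral Result for $P^n_{\rm TVP}$

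The following theorem shows that TVP-F also meets the second demand. For $n=4$, its inequalities must therefore occur in the complete description computed in [9]. The first step of the proof extends the rotation symmetry of the linear ordering polytope [3] to the path variables.

► **Theorem 4.** *For $n\ge4$, the inequalities (9) define facets of $P^n_{\rm TVP}$.*

**Proof.** Read each tour with $i$ as the depot and $0$ as an ordinary site. The new incidence vector $(x',y')$ is given, for $u,v\in[n]\setminus\{i\}$, by

$$x'_{uv}=x_{uv},\quad x'_{0v}=1-\sum_{k\ne v} x_{kv},\quad x'_{u0}=1-\sum_{k\ne u} x_{uk},\quad y'_{uv}=t_{iuv},\quad y'_{u0}=y_{iu}.$$

The inverse map has the same form, so this is an affine isomorphism of polytopes. Under it, (9) is tight exactly when $j$ has position $1$, $2$, or $n$. Position $3$ shows that the face is proper. In view of (1), it suffices to show that the affine functions vanishing on these permutations form a space of dimension at most two.

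Write such a function as in (2). Let $R$ be the set of the $r=n-1\ge3$ sites other than $j$, and let $b=\sum_{v\in R}\beta_{jv}$. For an order $\sigma=(\sigma_1,\dots,\sigma_r)$ of $R$, put $F(\sigma)=\delta+\ell(\sigma)$. Inserting $j$ first, last, and second gives

$$F(\sigma)+\alpha_{j\sigma_1}+b=0,\qquad F(\sigma)+\alpha_{\sigma_rj}-b=0,$$

$$F(\sigma)+\alpha_{\sigma_1j}+\alpha_{j\sigma_2}-\alpha_{\sigma_1\sigma_2}+b-2\beta_{j\sigma_1}=0.$$

The first two equations give $\alpha_{vj}=\alpha_{ju}+2b$ for distinct $u,v\in R$. As $r\ge3$, there is a number $a$ with $\alpha_{ju}=a$ and $\alpha_{uj}=a+2b$ for all $u\in R$. Hence $F\equiv-a-b$, and the third equation becomes

$$\alpha_{uv}=a+2b-2\beta_{ju}\qquad\text{for distinct }u,v\in R.$$

The $\alpha$-part of $\ell(\sigma)$ thus depends only on $\sigma_r$. Since $F$ is constant, exchanging $\sigma_1$ and $\sigma_2$ shows that $\beta_{uv}=0$ on $R$. Varying $\sigma_r$ then shows that all $\beta_{jv}$ are equal, namely to $b/r$. So $a$ and $b$ determine all coefficients, including $\delta$. ◀

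## 5 The Lower Bound

► **Theorem 5.** *Consider a system of linear inequalities in the natural variables, with real coefficients, that is valid for $P^n_{\rm TVP}$. Suppose that it has no binary solution $(x,y)$ in which $x$ is a Hamiltonian path and $y\notin X^n_{\rm LOP}$. Then at least $\frac12n^2-O(n^{2-1/650})$ of its inequalities involve a $y$-variable.*

We will assign one pair of sites to each valid inequality. We then show that the inequality rarely detects a certain small error unless this pair lies at the place of the error. A counting argument on the assigned pairs finishes the proof. Throughout, $n$ is large, and all implicit constants are absolute. In particular, they do not depend on the inequality.

A permutation *contains* a string if the sites of the string appear consecutively in that order. A *window* is a string of length eight, written as

$$W=(v_1,v_2,i,v_3,v_4,k,v_5,v_6).$$

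Its *marked* sites are $i$ and $k$. If $\pi$ contains $W$, the *defect* $z(\pi,W)$ is the incidence vector of $\pi$ with $y_{ik}$ changed from $1$ to $0$. Its $y$-part has the directed cycle $i,v_3,k$, so the system must cut it off. We write $\Pr_W$ for probability over a uniformly random $\pi$ containing $W$.

Up to and including Lemma 11, we fix one valid inequality $s\ge0$, with $s$ as in (2). A *rearrangement* of a string $A$ has the same sites, the same first site, and the same last site. Replacing $A$ by a rearrangement $A'$ inside a permutation changes $s$ by $\ell(A')-\ell(A)$. Define the *gain*

$$g(A):=\ell(A)-\min_{A'}\ell(A')\ge0,$$

where $A'$ ranges over the rearrangements of $A$. Disjoint strings can be rearranged independently. So if $\pi$ contains $B$, and $B$ contains disjoint strings $A_1,\dots,A_T$, validity gives

$$s(\pi)\ge g(B)\ge g(A_1)+\dots+g(A_T). \tag{10}$$

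We compare a defect with three rearrangements of its window:

$$W_1=(v_1,k,v_2,i,v_3,v_4,v_5,v_6),\qquad W_2=(v_1,v_2,v_3,v_4,k,v_5,i,v_6),$$

$$W_3=(v_1,v_4,k,v_5,v_2,i,v_3,v_6).$$

Let $\pi_r$ arise from $\pi$ by replacing $W$ with $W_r$. We write $A-u$ for the string $A$ with the site $u$ deleted.

► **Lemma 6.** *If $z(\pi,W)$ violates $s\ge0$, then*

*(a) $s(\pi)<2\beta_{ik}$;*

*(b) $s(\pi_1)<g(W_1-i)$ and $s(\pi_2)<g(W_2-k)$;*

*(c) $s(\pi_3)<g(W_3-i-k)+2(|\beta_{iv_4}|+|\beta_{iv_5}|+|\beta_{v_2k}|+|\beta_{v_3k}|)$.*

**Proof.** The value of $s$ at the defect is $s(\pi)-2\beta_{ik}$, which gives (a). Consequently,

$$s(\pi_r)<2\beta_{ik}+\ell(W_r)-\ell(W).$$

The site $i$ has the same two neighbors in $W$ and $W_1$, and only $k$ changes sides relative to it. For $r=1$, the right-hand side thus equals $\ell(W_1-i)-\ell(W-i)\le g(W_1-i)$. The case $r=2$ is the same with the roles of $i$ and $k$ exchanged.

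In $W_3$, both marked sites keep their neighbors. The reversed pairs that contain a marked site are $\{i,k\}$ and the four pairs in (c). Deleting $i$ and $k$ therefore gives (c). ◀

The next lemma controls the gains in these bounds, and with them the coefficients of the path variables. The *head* and *tail* of a permutation are the strings of its first and last $\lfloor n/3\rfloor$ sites. Any window it contains avoids at least one of them.

► **Lemma 7.** *Prescribe the sites at one or two positions of a window $W'$, and fill the other positions uniformly at random. Let $A_0$ be $W'$ without the prescribed sites. Let $\pi'$ be a uniformly random permutation containing $W'$, and let $B$ be its head. Then*

$$\Pr[B\cap W'=\emptyset\text{ and }g(B)<2g(A_0)]=O(1/n).$$

*The same holds for the tail. In particular, $\Pr[s(\pi')<2g(A_0)]=O(1/n)$.*

**Proof.** Condition on a location of $W'$ that avoids $B$. At fixed places in $B$, take $T=\lfloor n/21\rfloor$ disjoint strings $A_1,\dots,A_T$ as long as $A_0$. The joint distribution of $A_0,\dots,A_T$ is invariant under permuting the indices.

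If $g(B)<2g(A_0)$, then by (10) at most one of the other strings has gain at least $g(A_0)$. At most two of the $T+1$ strings can have this property simultaneously. So the probability is at most $2/(T+1)$. The last claim follows from (10). ◀

Next, we show that $s$ is rarely small when many coefficients $\beta_{uv}$ are large. We first treat coefficients on a matching, and then coefficients on a star. Put $q=\lceil\ln^2n\rceil$.

► **Lemma 8.** *If $q^3+8$ disjoint pairs $\{u,v\}$ satisfy $|\beta_{uv}|\ge\theta\ge0$, then $\Pr_W[s(\pi)<28\theta]\le n^{-3}$ for every window $W$.*

**Proof.** Assume $\theta>0$, and keep $q^3$ pairs that avoid $W$. Condition on the location of $W$. Fix $q$ disjoint intervals of $h=\lfloor n/(3q)\rfloor$ positions outside it, and reveal the positions of the pairs one by one.

Whatever was revealed before, the next pair falls into the interior of a given interval with probability at least $(h-2q^3-3)^2/n^2\ge1/(16q^2)$. Hence, except with probability $qe^{-q/16}$, every interval has a pair in its interior. Condition on the two end sites and the set of interior sites of each interval, such that this holds. The interior orders are then independent and uniform.

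We claim that each interval has gain at least $\theta$ with probability at least $1/20$. Let $\{u,v\}$ be one of its pairs, and fix the order of its other sites. This leaves $h-3$ inner gaps and $(h-3)(h-2)$ equally likely placements of $u$ and $v$. If $u$ is put into gap $a$ and $v$ into gap $b\ne a$, the gain has the form

$$G(a,b)=\varphi(a)+\psi(b)+2\beta_{uv}\mathbf 1[a<b].$$

For $a<b<a'<b'$, it follows that

$$G(a,b)+G(a',b')-G(a,b')-G(a',b)=2\beta_{uv}.$$

The four gains are nonnegative, so one of them is at least $\theta$. Let $a,b,a',b'$ range over four consecutive groups of $h'=\lfloor(h-3)/4\rfloor$ gaps. There are $h'^4$ quadruples, and each placement occurs in at most $h'^2$ of them. Thus at least $h'^2\ge(h-3)(h-2)/20$ placements have gain at least $\theta$, as claimed.

By (10), $s(\pi)<28\theta$ requires that at least $q-27$ intervals have gain below $\theta$. The total probability is therefore at most $qe^{-q/16}+q^{27}(19/20)^{q-27}\le n^{-3}$. ◀

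For stars, we use a decoupling step as in [4], together with the Kolmogorov–Rogozin inequality [16]. To state the latter, let $Q(\xi,\theta)=\sup_t\Pr[t\le\xi\le t+\theta]$. For independent real random variables $\xi_r$ and $\theta>0$,

$$Q\Big(\sum_r\xi_r,\theta\Big)=O\Big(\Big(\sum_r\big(1-Q(\xi_r,\theta)\big)\Big)^{-1/2}\Big). \tag{11}$$

► **Lemma 9.** *Let $W$ be a window and $B$ a possibly empty string disjoint from it. Let $A$ be either $W$ or a single site outside $W\cup B$. Suppose that $d\ge1$ sites $v\notin A\cup W\cup B$ satisfy $|\sum_{u\in A}\beta_{uv}|\ge\theta\ge0$. If $\pi$ is uniform among the permutations that contain $W$ and begin with $B$, then*

$$\Pr[s(\pi)<224\theta]=O(d^{-1/6}).$$

*The same holds with "end" in place of "begin".*

**Proof.** We may assume that $\theta>0$ and that $d$ is large. Call $W$ and the single sites outside $W\cup B$ *items*. Generate $\pi$ by sorting the items by independent uniform times in $[0,1]$. Let $\tau$ be the time of $A$, and obtain $\pi'$ by replacing it with an independent copy $\tau'$.

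Given the other times, $\pi$ and $\pi'$ are independent and identically distributed. The Cauchy–Schwarz inequality and $s\ge0$ yield

$$\Pr[s(\pi)<224\theta]^2\le\Pr[\,|s(\pi)-s(\pi')|<224\theta\,]. \tag{12}$$

The times of the items other than $A$ cut $[0,1]$ into gaps. Reveal $\tau$ and $\tau'$, the gaps containing them, and the at most four items bounding these gaps. The remaining items have independent times, uniform on the complement of these gaps. Each lies between $\tau$ and $\tau'$ with the same probability $\lambda$.

Put $\eta=d^{-1/3}$. We have $2\eta\le|\tau-\tau'|\le1-2\eta$ except with probability $O(\eta)$. The revealed gaps have expected total length at most $4/(d+1)$, so by Markov's inequality this length exceeds $\eta$ with probability $O(\eta)$. Outside these two events, $\eta\le\lambda\le1-\eta$.

The $\alpha$-part of $s(\pi)-s(\pi')$ is determined by what was revealed. Up to sign, the $\beta$-part is the sum of $2\sum_{u\in A,v\in C}\beta_{uv}$ over the items $C$ between $\tau$ and $\tau'$. The unrevealed items contribute independently. At least $d-4$ of their contributions take two values at distance at least $2\theta$, with probabilities $\lambda$ and $1-\lambda$.

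Cover $[-224\theta,224\theta]$ by $448$ intervals of length $\theta$ and apply (11). The right-hand side of (12) is then $O(\eta+(d\eta)^{-1/2})=O(d^{-1/3})$. ◀

We can now assign a pair to the inequality. Let $d_1=\lceil n^{6/7}\rceil$. For each site $u$, take the $d_1$-th largest of the numbers $|\beta_{uv}|$, $v\ne u$. Let $\theta_1$ be the maximum of these values, attained at $u^*$. Then

$$\text{every site }u\text{ has fewer than }d_1\text{ partners }v\text{ with }|\beta_{uv}|>\theta_1. \tag{13}$$

► **Lemma 10.** *There is a pair $K$ of sites such that $\Pr_W[s(\pi)<16\theta_1]=O(n^{-1/7})$ for every window $W$ with $K\not\subseteq W$.*

**Proof.** Call $u$ *heavy* if at least $d_1/14$ sites $v$ satisfy $|\beta_{uv}|\ge\theta_1/14$. The site $u^*$ is heavy. If $W$ misses a heavy site $u$, the bound follows from Lemma 9 with $A=(u)$, empty $B$, and $\theta=\theta_1/14$. So if there are two heavy sites, we take them as $K$.

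Otherwise, the bound holds for all windows, and $K$ is arbitrary. Indeed, only the case $u^*\in W$ remains. The other seven sites of $W$ are not heavy. Hence at least $d_1-7d_1/14-8$ sites $v\notin W$ have $|\beta_{u^*v}|\ge\theta_1$ and $|\beta_{uv}|<\theta_1/14$ for all other $u\in W$. They satisfy $|\sum_{u\in W}\beta_{uv}|\ge\theta_1/2$, and Lemma 9 applies with $A=W$. ◀

Fix such a pair $K$ and call it the *key pair* of the inequality. The inequality *guards* a window $W$ if $K\subseteq W$ and $K$ contains a marked site of $W$.

► **Lemma 11.** *Choose a window $W$ uniformly at random, and then a permutation $\pi$ containing it uniformly at random. The probability that $z(\pi,W)$ violates the inequality although the inequality does not guard $W$ is at most $n^{-2-1/50}$.*

**Proof.** Select $q^3+8$ disjoint pairs greedily, each time maximizing $|\beta_{uv}|$ among the unused sites. Let $Z$ be the set of their sites, and let $\theta_0$ be the last maximum. Then $|Z|=O(\ln^6n)$, and $|\beta_{uv}|\le\theta_0$ for $u,v\notin Z$.

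Let $d_0=\lceil n^{6/49}\rceil$. Obtain $Y$ from $Z$ by adding, for each $u\in Z$, the $d_0$ sites $v$ with largest $|\beta_{uv}|$, breaking ties arbitrarily. Then $|Y|=O(|Z|d_0)$.

By Lemmas 6(a) and 8, the windows with $\beta_{ik}\le14\theta_0$ contribute at most $n^{-3}$ to the probability. From now on, we count only windows with $\beta_{ik}>14\theta_0$. Each of them has a marked site in $Z$. The following three cases cover the unguarded ones.

*Case 1: $K\subseteq W$.* Both sites of $K$ are unmarked, and a marked site lies in $Z$. This has probability $O(|Z|n^{-3})$.

*Case 2: $W$ has exactly one site in $Y$.* Suppose that this site is $i\in Z$. If it is $k$, use $W_2$ in place of $W_1$ below.

As $k\notin Y$, at least $d_0$ sites $v$ satisfy $|\beta_{iv}|\ge\beta_{ik}$. Let $H$ consist of those outside $Z\cup W$. Then $|H|\ge d_0/2$, and

$$\Big|\sum_{u\in W}\beta_{uv}\Big|\ge\beta_{ik}-7\theta_0\ge\beta_{ik}/2\qquad\text{for all }v\in H.$$

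Condition on $i$ only. We bound the probability of a violation in Case 2 for which the head $B$ of $\pi$ avoids $W$. The tail is treated alike.

By Lemma 6(b) and (10), such a violation implies $g(B)<g(W_1-i)$. The event that $B$ avoids $W$ and this inequality holds is determined by $(W,B)$. By Lemma 7, it has probability $O(1/n)$.

Given a window of Case 2, and given that $B$ avoids it, $B$ contains more than half of $H$ with probability $e^{-\Omega(d_0)}$. This is Hoeffding's bound for sampling without replacement [11]. For every other such $B$, apply Lemma 9 with $A=W$ and $\theta=\beta_{ik}/2$. Together with Lemma 6(a), it bounds the probability of a violation given $(W,B)$ by $O(d_0^{-1/6})$.

Summing over $i\in Z$, Case 2 contributes

$$O\Big(\frac{|Z|}n\Big(\frac{d_0^{-1/6}}n+e^{-\Omega(d_0)}\Big)\Big)=O(|Z|\,n^{-2-1/49}).$$

*Case 3: $K\not\subseteq W$, and $W$ has at least two sites in $Y$.* Prescribe a site of $Z$ at a marked position and a site of $Y$ at another position. There are $O(|Z||Y|)$ prescriptions, each of probability $O(n^{-2})$, and they cover this case. Condition on one of them, so that the other six sites are uniformly random. We show that a violation with $K\not\subseteq W$ has conditional probability $O(n^{-1/7})$.

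Suppose first that only one marked site is prescribed. By (13), we have $|\beta_{ik}|\le\theta_1$ except with probability $O(d_1/n)=O(n^{-1/7})$. Lemmas 6(a) and 10 then give the claim.

Suppose now that both marked sites are prescribed. By (13), the four coefficients in Lemma 6(c) have absolute value at most $\theta_1$, except with probability $O(n^{-1/7})$. A violation then implies $s(\pi_3)<g(W_3-i-k)+8\theta_1$, and thus

$$s(\pi_3)<2g(W_3-i-k)\qquad\text{or}\qquad s(\pi_3)<16\theta_1.$$

Lemma 7 bounds the probability of the first event by $O(1/n)$. Lemma 10, applied to $W_3$, bounds that of the second by $O(n^{-1/7})$ whenever $K\not\subseteq W$.

Case 3 therefore contributes $O(|Z|^2d_0\,n^{-2-1/7})=O(|Z|^2n^{-2-1/49})$. All contributions together are $O(n^{-2-1/49}\ln^{12}n)$, which is at most $n^{-2-1/50}$ for large $n$. ◀

The last ingredient is a robust form of a lemma of Füredi [7]. His lemma states that the edges of an $n$-vertex graph and its pairs without a common neighbor number at most $n^2/2$ in total.

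► **Lemma 12.** *Let $U$ be a graph on $[n]$ with $e(U)$ edges, and let $\varepsilon>0$. At least $e(U)-2\sqrt\varepsilon n^2-n$ unordered pairs have at least $\varepsilon n$ common neighbors in $U$.*

**Proof.** Repeatedly delete vertices of degree below $\sqrt\varepsilon n$. The remaining graph $U'$ has at least $e(U)-\sqrt\varepsilon n^2$ edges. For a vertex $i$ of $U'$, let $r_i$ count the vertices, possibly including $i$, that share at least $\varepsilon n$ neighbors with $i$ in $U'$. Counting walks of length two from $i$ gives

$$\sum_{v\sim i}\deg v\le r_i\deg i+\varepsilon n^2.$$

Divide by $\deg i\ge\sqrt\varepsilon n$ and sum over $i$. Each edge $\{i,v\}$ contributes $\deg v/\deg i+\deg i/\deg v\ge2$ on the left. So $\sum_ir_i\ge2e(U')-\sqrt\varepsilon n^2$. The number of pairs in question is at least $(\sum_ir_i-n)/2$. ◀

**Proof of Theorem 5.** Valid inequalities without $y$-variables are satisfied by all defects. Discard them, and let $N$ be the number of remaining inequalities. We may assume $N\le n^2$. For an unordered pair $e$, let $N_e$ be the number of inequalities with key pair $e$. Let $U$ be the graph of the pairs with $N_e=0$.

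Call a window *open* if every inequality that guards it has $\beta_{ik}\le0$. By Lemma 6(a), such inequalities cut off none of its defects. Each defect of an open window thus violates an inequality that does not guard the window. By Lemma 11 and the union bound, the fraction of open windows is at most $Nn^{-2-1/50}$. So there are at most $n^{8-1/50}$ of them.

Put $\varepsilon=n^{-1/325}$. Call a pair *rich* if it has at least $\varepsilon n$ common neighbors in $U$. Call a rich pair $e$ *deficient* if $N_e\le1$.

Let $e$ be deficient. Since $\beta_{ik}=-\beta_{ki}$, we can name its sites $i$ and $k$ so that $\beta_{ik}\le0$ in the inequality with key pair $e$, if there is one. Choose distinct common neighbors $v_1,\dots,v_6$ of $i$ and $k$ in $U$. No pair $\{i,v_r\}$ or $\{k,v_r\}$ is a key pair, so the resulting window is open.

Each deficient pair thus yields at least $(\varepsilon n-5)^6$ open windows, and different pairs yield different windows. Hence there are $O(\varepsilon^{-6}n^{2-1/50})=O(n^{2-1/650})$ deficient pairs.

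Finally, every pair $e$ satisfies

$$N_e\ge1-\mathbf 1[e\in U]+\mathbf 1[e\text{ is rich}]-2\cdot\mathbf 1[e\text{ is deficient}].$$

Summing over $e$ and applying Lemma 12, we obtain

$$N\ge\binom n2-2\sqrt\varepsilon n^2-n-O(n^{2-1/650})=\tfrac12n^2-O(n^{2-1/650}).\qquad ◀$$

Formulations of $X^n_{\rm TVP}$ and of $X^n_{\rm LOP}$ both satisfy the hypothesis of Theorem 5. Proposition 1 and Theorem 2 supply the matching upper bounds.

► **Corollary 13.** *Each of $\operatorname{ind}(X^n_{\rm TVP})$, $\operatorname{ind}(X^n_{\rm LOP})$, and $\operatorname{rc}(X^n_{\rm LOP})$ equals $(\frac12+o(1))n^2$.*

Theorem 5 counts only inequalities that involve ordering variables. The bound for the TVP therefore persists if (1) and all valid inequalities in the path variables, such as the subtour elimination constraints, are supplied at no charge.

## 6 Conclusion

In its natural binary variables, the TVP needs $(\frac12+o(1))n^2$ constraints, which is asymptotically the same number as for the LOP. Admitting only facet-defining inequalities raises this number by a factor of at most $2+o(1)$. We do not know whether any such increase is necessary.

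Theorem 5 does not cover models with additional variables, such as the betweenness formulations of [14], and their minimum size remains open. Our results also concern only the number of constraints. We have run no experiments and make no claim about solution times. Since the inequalities (9) define facets that TVP-XY lacks, and there are only $n(n-1)$ of them, they are natural candidates for strengthening that model.
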